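# One-dimensional and least informative common causes resolve Simpson's paradox

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Simpson's paradox, the association between two binary variables $A_1$ and $A_2$ changes sign after conditioning on a lurking variable $B$. Hovhannisyan and Allahverdyan showed that a binary common cause $C$ of $A=(A_1,A_2)$ and $B$ always confirms the conditional (fine-grained) sign, while a larger cause need not. We ask whether it is enough for the cause to act along one dimension, whatever its number of values. For the average association, it is. If $A$ and $B$ have monotone likelihood ratios in $C$, for some unknown ordering of their values, then the odds ratio adjusted for $C$ is at least the smallest fine-grained odds ratio. Hence the adjusted average effect has the fine-grained sign. For binary $B$, this property is automatic for the least informative (Wyner) cause and for maximum-entropy causes. We also prove that Wyner's cause is then unique and has at most four values. For ternary $B$, Wyner's cause can favor the aggregated sign. For Gaussian variables it confirms the fine-grained sign in every dimension of $B$.

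**Impact Statement.** Hidden causes such as frailty or ability are rarely binary. Our results extend the common-cause resolution of Simpson's paradox to standard models with one latent trait. They also show that, in a $2\times2\times2$ table, inferring the cause by least information or by maximum entropy always leads to the same decision. The inference need not be carried out to learn this decision.

## I. Introduction

A treatment can look harmful in a population and helpful in each of its subpopulations. This is Simpson's paradox [1], [2]. It involves a target variable $A_1$, a control variable $A_2$, and a lurking variable $B$ that defines the subpopulations. One has to choose between the aggregated option, which ignores $B$, and the fine-grained option, which conditions on it. The observed probabilities alone do not make this choice [3], [4].

Hovhannisyan and Allahverdyan [5] proposed to decide by conditioning on an unobserved common cause $C$ of $A=(A_1,A_2)$ and $B$. They proved that the fine-grained option is correct when all variables, including $C$, are binary. They proved the same for scalar Gaussian variables with a scalar cause. They also reported that a three-valued cause can support either option.

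The number of values of an unobserved variable is difficult to defend. However, the two causes that resolve the paradox share another feature: each acts along a single axis. This suggests our question. *Does the resolution need a cause with two values, or only a cause with one dimension?*

We show that one dimension suffices, if it is understood as likelihood-ratio ordering and the association is averaged over the cause. The cause may be continuous, and $B$ may have any finite number of values. Nothing is assumed about the directions in which the cause acts, because the paradox itself fixes the ordering that the proof needs.

It turns out that one-dimensionality often need not be assumed either. For binary $B$, consider all common causes and select the one that carries the least information about $A$ and $B$. This is the cause behind Wyner's common information [6]. It need not be binary, but it is always one-dimensional. The same holds for the maximum-entropy cause of Ref. [7], whose relevance to the paradox was left open in Ref. [5].

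Section II fixes notation and reviews earlier work. Section III treats ordered causes, and section IV treats least informative ones. Section V applies the results to data on smoking. Section VI deals with Gaussian variables, and section VII concludes. The appendices contain a uniqueness proof and two examples.

## II. Formulation of the problem and previous works

### A. The paradox

Let $A_1=\{a_1,\bar a_1\}$ and $A_2=\{a_2,\bar a_2\}$. We label the four values (cells) of $A$ as
$$11=(a_1,a_2),\quad 10=(a_1,\bar a_2),\quad 01=(\bar a_1,a_2),\quad 00=(\bar a_1,\bar a_2).$$
For a table $u=(u_a)$ over these cells, define the determinant and the odds ratio
$$q(u)=u_{11}u_{00}-u_{10}u_{01},\qquad \omega(u)=\frac{u_{11}u_{00}}{u_{10}u_{01}}. \tag{1}$$
Let $B$ have finitely many values, and assume $p(a,b)>0$ for all $a,b$. Put $P^b=p(A|b)$ and $\omega_b=\omega(P^b)$. Simpson's paradox reads
$$\omega(p(A))<1<\omega_b\quad\text{for all } b. \tag{2}$$
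The version with reversed inequalities reduces to (2) by exchanging $a_1$ and $\bar a_1$.

### B. Association given a common cause

A common cause, or screening variable, is a random variable $C$ with
$$p(a,b|c)=p(a|c)\,p(b|c). \tag{3}$$
Write $u^c=p(A|c)$. We denote averages over $p(C)$ by $\langle\cdot\rangle$ and averages over $p(C|b)$ by $\langle\cdot\rangle_b$, omitting the superscript of $u^c$ inside them. By (3), $P^b=\langle u\rangle_b$.

With $e=p(a_2|c)=u_{11}+u_{01}$, we have
$$p(a_1|a_2,c)-p(a_1|\bar a_2,c)=\frac{q(u^c)}{e(1-e)}. \tag{4}$$
We summarize the association given $C$ by the adjusted odds ratios
$$\Omega_w=\frac{\langle w\,u_{11}u_{00}\rangle}{\langle w\,u_{10}u_{01}\rangle},\qquad w\in\Big\{1,\ \frac1e,\ \frac1{1-e},\ \frac1{e(1-e)}\Big\}. \tag{5}$$
Thus $\Omega_w>1$ means $\langle wq\rangle>0$.

The weight $w=1$ gives the Mantel–Haenszel odds ratio [8], and $\langle q\rangle$ is the mean conditional covariance of the indicators of $a_1$ and $a_2$. For the other three weights, $\langle wq\rangle$ has the sign of the average of (4) over, respectively, the untreated, the treated and the whole population. These averages are causal effects when adjusting for $C$ removes confounding [4].

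### C. Previous works

In epidemiology, (3) says that $B$ is a non-differential proxy of the confounder $C$ [9]. Binary $C$ was studied in Refs. [10], [11], and discrete $C$ in Refs. [12], [13].

The closest general result is due to Zhang and Lee [14]. They allow an ordinal or continuous $C$ that is positively dependent with $B$. They assume that both $p(a_1|A_2,c)$ and $p(a_2|c)$ are monotone in $c$, as does Ref. [12]. They conclude that the effect adjusted for $B$ lies between the unadjusted effect and the true one, which under (2) gives the fine-grained sign.

We do not assume that $p(a_2|c)$ is monotone. Example 1 below satisfies our hypothesis and not theirs. The form of the hypothesis matters, since it is the one that least informative causes can be proved to satisfy.

For Wyner's problem we use the duality of Witsenhausen [15]; see also [16]. Its Gaussian solution is known [17], [18]. We have not found in the literature a relation between Wyner's cause and Simpson's paradox, or the uniqueness and cardinality statement of Theorem 2.

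## III. Ordered common causes

### A. An ordered cause resolves the paradox

Call a real-valued common cause $C$ *ordered* if all $p(a|c)$ are positive, and the values of $A$ and of $B$ can be listed so that for $c<c'$
$$p(a|c)p(a'|c')\ge p(a'|c)p(a|c'),\qquad p(b|c)p(b'|c')\ge p(b'|c)p(b|c'), \tag{6}$$
whenever $a$ precedes $a'$ and $b$ precedes $b'$. This is the monotone likelihood ratio property [19]. The two lists need not be known.

Every binary cause with positive $p(a|c)$ is ordered: sort the values of $A$ and $B$ by their likelihood ratios. So is every latent-trait model [20]
$$p(a|c)\propto h_a\exp(c\,s_a),\qquad p(b|c)\propto h'_b\exp(c\,s'_b), \tag{7}$$
for any coefficients and any distribution of $C$: sort by $s_a$ and $s'_b$. Model (7) is the discrete counterpart of a scalar Gaussian cause.

The following theorem shows that adjusting for such a cause cannot push the odds ratio below its smallest fine-grained value.

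**Theorem 1:** Assume (2), and let $C$ be an ordered common cause. For each weight in (5) and each value $b$,
$$\langle w\,u_{11}u_{00}\rangle_b\ \ge\ \omega_b\,\langle w\,u_{10}u_{01}\rangle_b. \tag{8}$$
Consequently,
$$\Omega_w\ \ge\ \min_b\omega_b\ >\ 1. \tag{9}$$
In particular, $\langle p(a_1|a_2,C)-p(a_1|\bar a_2,C)\rangle>0$.

The proof has two steps. First, the paradox forces the cells $10$ and $01$ to the two ends of the list. Second, for such a list, pooling the values of $C$ can only lower the odds ratio.

### B. The paradox fixes the order

Let $q(u,v)$ be the symmetric bilinear form with $q(u,u)=q(u)$. By (2),
$$0>q(p(A))=\sum_{b,b'}p(b)p(b')\,q(P^b,P^{b'}),$$
while the terms with $b=b'$ are positive. Hence $q(P^b,P^{b'})<0$ for some $b$ preceding $b'$. For this pair and all $x\ge0$,
$$q(P^{b'}-xP^b)=q(P^{b'})-2x\,q(P^b,P^{b'})+x^2q(P^b)>0.$$
Put $r_a=P^{b'}_a/P^b_a$. Taking $x=r_{11}$ gives
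$$-P^b_{10}P^b_{01}(r_{10}-r_{11})(r_{01}-r_{11})>0.$$
So $r_{11}$ lies strictly between $r_{10}$ and $r_{01}$. Taking $x=r_{00}$ gives the same for $r_{00}$.

On the other hand, $r_a$ does not decrease along the list of cells. This is the usual composition formula [19]. Let $D_A(c,c')$ and $D_B(c,c')$ be the differences between the two sides of the inequalities in (6). For independent copies $C,C'$ of the cause,
$$p(a,b)p(a',b')-p(a,b')p(a',b)=\tfrac12\,\mathbb E\big[D_A(C,C')D_B(C,C')\big]\ge0,$$
because the two factors never have opposite signs.

Therefore $10$ and $01$ occupy the ends of the list. Reversing the sign of $C$ together with both lists preserves (6), so we may assume that $10$ is first.

For positive tables, write $u\preceq v$ if none of the four ratios
$$u_{11}/u_{10},\quad u_{00}/u_{10},\quad u_{01}/u_{11},\quad u_{01}/u_{00} \tag{10}$$
decreases when $u$ is replaced by $v$. Equivalently, $v_a/u_a$ is smallest at $a=10$ and largest at $a=01$. We have shown that $u^c\preceq u^{c'}$ for $c<c'$.

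### C. A pooling inequality

**Lemma 1:** Let $v^1\preceq\dots\preceq v^k$ be positive tables, not necessarily normalized. Put $\omega=\omega(v^1+\dots+v^k)$ and $q_\omega(v)=v_{11}v_{00}-\omega\,v_{10}v_{01}$. Let $\ell$ be a nonzero linear function with nonnegative coefficients. Then
$$\sum_{j=1}^k\frac{q_\omega(v^j)}{\ell(v^j)}\ge0. \tag{11}$$

We use induction on $k$, merging neighbors in the manner of the pool-adjacent-violators algorithm [21]. For $k=1$, (11) is an equality. If all terms are nonnegative, there is nothing to prove. Otherwise, choose two neighbors $u\preceq v$ such that $q_\omega$ is negative on at least one of them.

Since $q_\omega$ is a quadratic form,
$$\frac{q_\omega(u)}{\ell(u)}+\frac{q_\omega(v)}{\ell(v)}-\frac{q_\omega(u+v)}{\ell(u+v)}=\frac{q_\omega\big(\ell(u)v-\ell(v)u\big)}{\ell(u)\,\ell(v)\,\ell(u+v)}. \tag{12}$$
We claim that the right side is nonnegative.

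Suppose $q_\omega(u)<0$, and now let $r_a=v_a/u_a$. The function $x\mapsto q_\omega(v-xu)$ is concave. At $x=r_{10}$ and at $x=r_{01}$, it equals
$$u_{11}u_{00}(r_{11}-x)(r_{00}-x).$$
Both values are nonnegative, because $r_{10}$ and $r_{01}$ are the extreme ratios. So the function is nonnegative on $[r_{10},r_{01}]$. This interval contains $\ell(v)/\ell(u)$, which is a weighted mean of the $r_a$. This proves the claim. If $q_\omega(v)<0$, the same argument applies with $u$ and $v$ exchanged.

Hence replacing the pair $u,v$ by $u+v$ does not increase the sum in (11), and it leaves $\omega$ unchanged. The shorter sequence is still ordered by $\preceq$, since each ratio (10) of $u+v$ lies between those of $u$ and $v$. The induction hypothesis finishes the proof of the lemma. ∎

We return to Theorem 1. Suppose first that $C$ is finite. Apply Lemma 1 to the tables $p(c|b)\,u^c$ with $p(c|b)>0$, whose sum is $P^b$. The choices
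$$\ell(v)=\sum_a v_a,\qquad \ell(v)=v_{11}+v_{01},\qquad \ell(v)=v_{10}+v_{00}$$
give (8) for the first three weights. The fourth weight is the sum of the second and the third.

For general $C$, take nested finite partitions of the line into intervals, which together generate the Borel sets. The tables $\langle u\,\mathbf 1_{C\in I}\rangle_b$ of successive intervals $I$ of positive probability are ordered by $\preceq$. Indeed, each ratio (10) of such a table is a weighted mean of the same ratio over $I$. Thus (8) holds for every partition.

By martingale convergence, the normalized pooled tables tend to $u^C$ almost surely. The functions $wu_{11}u_{00}$ and $wu_{10}u_{01}$ are continuous on positive normalized tables and bounded by 1. So (8) passes to the limit. Multiplying (8) by $p(b)$ and summing over $b$ gives (9). ∎

### D. Scope of the theorem

The constant in (8) cannot be improved: for binary $B$, the cause $C=B$ gives equality. Also, in contrast to the binary case [5], the averaging over $C$ cannot be dropped.

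**Example 1.** Let $p(A,C)$ be proportional to the following counts, and let $B$ indicate whether $C=4$.

| $c$ | $10$ | $11$ | $00$ | $01$ | $\omega(u^c)$ | $p(a_2\mid c)$ |
|---|---|---|---|---|---|---|
| 1 | 32 | 4 | 4 | 1 | 1/2 | 0.122 |
| 2 | 32 | 16 | 16 | 4 | 2 | 0.294 |
| 3 | 32 | 16 | 32 | 8 | 2 | 0.273 |
| 4 | 4 | 16 | 32 | 64 | 2 | 0.690 |

The ratios of adjacent counts in a row do not decrease with $c$, so the cause is ordered. The aggregated odds ratio is $0.57$, and the fine-grained ones are $3/2$ and $2$. The Mantel–Haenszel ratio is $1.85$, in agreement with (9). Yet the value $c=1$ shows the aggregated sign.

Here $p(a_1|\bar a_2,c)$ is strictly monotone in $c$ and $p(a_2|c)$ is not monotone. Thus no relabeling of $C$ meets the assumptions of Refs. [12], [14].

## IV. Least informative common causes

### A. Three ways of selecting a cause

Now suppose that nothing is known about how the cause acts. Let $H$ and $I$ denote entropy and mutual information, in nats. We consider three selection rules.

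*(i) Least information.* For a fixed $\lambda>0$, minimize over all common causes
$$J_\lambda=I(A;C)+\lambda\,I(B;C). \tag{13}$$
By (3), $I(A,B;C)=J_1-I(A;B)$. Hence $\lambda=1$ gives Wyner's cause [6].

*(ii) Maximum entropy with $k$ values.* For a fixed $k\ge2$, maximize $H(A,B,C)$ over common causes with at most $k$ values. This is the maximum-entropy limit of the most likely common cause [7].

*(iii) Maximum entropy with a known proxy mechanism.* Maximize $H(A,B,C)$ over finite common causes with a prescribed $p(B,C)$. Here we require that at least one such cause have all $p(a|c)>0$.

By data processing, the first term of (13) is minimized by $C=B$ and the second by $C=A$. Ref. [5] associates these two trivial causes with the two options of the paradox. One might therefore expect the decision to switch at some value of $\lambda$. The next theorem shows that it never does.

**Theorem 2:** Let $B=\{0,1\}$ and $t_c=p(B=1|c)$. Every cause selected by (i), (ii) or (iii) has the form
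$$p(a|c)\propto h_a\exp(t_c\,s_a), \tag{14}$$
with constants $h_a>0$ and $s_a$. Under the paradox (2), it satisfies (8) and (9).

Moreover, the minimum in (i) is attained. All minimizers have the same distribution of $\big(p(A|C),p(B|C)\big)$, and this distribution has at most four points.

Once (14) is known, we may replace $C$ by the real variable $t_C$ without changing the averages in (8) and (9). This variable is an ordered cause, so Theorem 1 applies. We derive (14) below and prove the uniqueness and the four-point bound in Appendix A.

### B. Least information

A common cause defines a probability measure on the compact set of product tables $u\otimes v$, where $u=p(A|c)$ and $v=p(B|c)$. The mean of this measure is the observed table $T=p(A,B)$. Conversely, every such measure defines a common cause.

Minimizing (13) amounts to maximizing $\langle g\rangle$, where
$$g(u,v)=H(u)+\lambda H(v).$$
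The maximum $G(T)$ is attained by weak compactness. It is a bounded, nonnegative and concave function of $T$.

Since $T$ lies in the interior of the simplex, $G$ has a supporting hyperplane there. Thus there are numbers $L_{ab}$ such that $G(T')\le\sum_{a,b} L_{ab}T'_{ab}$ for all $T'$, with equality at $T$. In particular,
$$g(u,v)\le\sum_{a,b}L_{ab}u_av_b\quad\text{for all }u,v. \tag{15}$$
Averaging (15) shows that every optimal cause satisfies it with equality, almost surely.

Put $v=(1-t,t)$, $h_a=\exp(-L_{a0})$ and $s_a=L_{a0}-L_{a1}$. By Gibbs' variational principle, the maximum over $u$ of $H(u)-\sum_{a,b} L_{ab}u_av_b$ equals $\ln Z(t)$, where
$$Z(t)=\sum_a h_a\exp(t s_a).$$
It is reached only at $u_a=h_a\exp(ts_a)/Z(t)$. This proves (14). We also find
$$Z(t)\le F(t)\equiv\big[t^t(1-t)^{1-t}\big]^\lambda,\qquad 0\le t\le1, \tag{16}$$
with equality at $t=t_C$ almost surely.

### C. Maximum entropy

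We discard values of $C$ with zero probability. In rule (iii), $H(A,B,C)=H(A,C)+H(B|C)$, and the last term is fixed. We thus maximize $H(A,C)$ under the linear constraints
$$\sum_a p(a,c)=p(c),\qquad \sum_c p(a,c)=p(a),\qquad \sum_c p(a,c)\,t_c=p(a,B=1).$$
There is a positive feasible point, and $-x\ln x$ has infinite slope at zero. Hence the maximizer is positive. Lagrange multipliers give $\ln p(a,c)=\phi_c+\psi_a+s_at_c$, which is (14).

A maximizer in (ii) exists by compactness, and it is also optimal among causes with its own $p(B,C)$. So it suffices to show that it has no zero $p(a,c)$. Write $p(a,b,c)=x^c_av^c_b$ with $v^c=p(B|c)$, and suppose $x^c_a=0$. There are two cases.

- Some $c'$ has $x^{c'}_a>0$ and $\operatorname{supp}v^c\subseteq\operatorname{supp}v^{c'}$. Then move the mass $\epsilon\,x^{c'}\otimes v^c$ from $c'$ to $c$.
- No such $c'$ exists. Then every $c'$ with $x^{c'}_a>0$ determines $B$. Both values of $B$ occur among these $c'$, because $p(a,b)>0$. For $b=0,1$, move the mass $\epsilon v^c_b$ in the cell $(a,b)$ from a corresponding $c'$ to $c$.

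For small $\epsilon$, both moves preserve nonnegativity, the observed table and (3). In both, a zero entry of $p(A,B,C)$ becomes of order $\epsilon$, while the positive entries change by $O(\epsilon)$. The entropy gains a term of order $\epsilon\ln(1/\epsilon)$ and loses at most $O(\epsilon)$. This contradicts optimality. ∎

### D. Non-binary causes and non-binary lurking variables

Theorem 2 does not reduce to the binary theorem of Ref. [5], and its assumption on $B$ cannot be removed. Appendix B proves both facts.

**Proposition 1:** There are strictly positive tables satisfying (2) with the following properties.

(a) $B$ is binary, and Wyner's cause has more than two values.

(b) $B$ is ternary, and every Wyner cause has $\langle q\rangle<0$. That is, its Mantel–Haenszel ratio supports the aggregated option.

## V. Example: smoking and surviving

Consider the survey of Ref. [22], with the two age groups used in Ref. [5]. Here $a_1$ is death within twenty years and $a_2$ is smoking. We treat the reported frequencies as probabilities.

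| Group | Death rate, smokers | Death rate, nonsmokers | Odds ratio |
|---|---|---|---|
| All | 0.2214 | 0.2485 | 0.86 |
| Age 18–64 | 0.1820 | 0.1206 | 1.62 |
| Age 65–74 | 0.8056 | 0.7829 | 1.15 |

Ref. [5] reads these data through a hypothetical binary genetic factor. Theorem 1 allows that factor to be replaced by any ordered one, such as a continuous score acting through (7). Theorem 2 allows it to be inferred by any of the rules (i)–(iii). In all these cases $\Omega_w>1.14$ for each weight in (5), so the adjusted analysis associates smoking with higher mortality.

## VI. Least informative causes for Gaussian variables

### A. Formulation and result

Let $A_1,A_2$ be scalars and $B$ an $n$-dimensional vector, jointly Gaussian with zero mean and nonsingular covariance. Let $r$ be the correlation of $A_1$ and $A_2$, and let $r_B$ be their correlation given $B$. The paradox reads
$$r<0<r_B. \tag{17}$$
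Ref. [5] resolves (17) for a scalar $B$ and a scalar Gaussian cause. For $n\ge2$, the cross-covariance of $A$ and $B$ generically has rank two, and then no such cause exists. The least informative cause nevertheless decides the paradox.

**Theorem 3:** Assume (17), with any $n\geq1$ and $\lambda>0$. The minimum of (13) over all common causes, Gaussian or not, is attained. For every minimizer, the correlation $r_C$ of $A_1$ and $A_2$ given $C$ is almost surely constant, and
$$r_C>r_B>0.$$

### B. The optimal cause

For $\lambda=1$ the Gaussian optimum is known [17], [18]. We derive it here because we need all $\lambda$ and all minimizers.

Pass to canonical coordinates. Then $A=M\xi$, and $B$ is an invertible linear function of $\eta$. The vectors $\xi$ and $\eta$ are standard Gaussian, with
$$\mathbb E[\xi_i\eta_j]=\rho_i\delta_{ij},\qquad 0\le\rho_1\le\rho_2<1.$$
For $n=1$, we have $\rho_1=0$ and $\eta_1$ is absent. Let $\Sigma$ be the covariance of $(\xi,\eta)$.

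For a common cause, put $Q=\langle\operatorname{cov}(\xi|C)\rangle$ and $R=\langle\operatorname{cov}(\eta|C)\rangle$. Conditional independence and the law of total covariance show that $\Sigma-\operatorname{diag}(Q,R)$ is positive semidefinite. Since Gaussians maximize entropy at fixed covariance,
$$J_\lambda\ge-\tfrac12\big(\ln\det Q+\lambda\ln\det R\big). \tag{18}$$
Equality with a finite value requires that $\xi-\mathbb E[\xi|C]$ be Gaussian and independent of $C$.

Every admissible positive definite pair $(Q,R)$ attains equality in (18). To see this, take a Gaussian $C$ with covariance $\Sigma-\operatorname{diag}(Q,R)$, and add to it independent Gaussian noises with covariances $Q$ and $R$.

The admissible set is compact and convex, and $\ln\det Q+\lambda\ln\det R$ is strictly concave. So the optimal pair is unique, and every minimizer has $\operatorname{cov}(\xi|C)=Q$. The problem is invariant under changing the sign of a pair $(\xi_i,\eta_i)$, or of an unpaired coordinate. Hence $Q$ and $R$ are diagonal.

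Write $Q_{ii}=1-x_i$ and $R_{ii}=1-y_i$. For each $i$, we maximize $\ln(1-x_i)+\lambda\ln(1-y_i)$ subject to $x_i,y_i\ge0$ and $x_iy_i\ge\rho_i^2$. The solution satisfies
$$x_iy_i=\rho_i^2,\qquad \frac{x_i}{1-x_i}=\frac{\lambda y_i}{1-y_i}.$$
Thus $x_i$ is a strictly increasing function of $\rho_i$. Eliminating $y_i$ gives
$$\frac{1-x_i}{1-\rho_i^2}=1-\frac{\lambda x_i}{x_i+\lambda}, \tag{19}$$
which strictly decreases with $\rho_i$.

### C. Comparing the correlations

The covariances of $A$, of $A$ given $B$, and of $A$ given $C$ all have the form $M\operatorname{diag}(d_1,d_2)M^{\rm T}$. The corresponding correlation depends only on $\kappa=d_1/d_2$, whose three values are
$$1,\qquad \kappa_B=\frac{1-\rho_1^2}{1-\rho_2^2}\ge1,\qquad \kappa_C=\frac{1-x_1}{1-x_2}.$$
The correlation has the sign of $M_{11}M_{21}\kappa+M_{12}M_{22}$. Therefore (17) forces $\rho_1<\rho_2$ and $M_{11}M_{21}>0>M_{12}M_{22}$. By (19), $\kappa_C>\kappa_B$.

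Finally, the correlation is the cosine of the angle between $(\sqrt\kappa M_{11},M_{12})$ and $(\sqrt\kappa M_{21},M_{22})$. With the signs just found, this angle equals
$$\arctan\frac{|M_{12}|}{\sqrt\kappa\,|M_{11}|}+\arctan\frac{|M_{22}|}{\sqrt\kappa\,|M_{21}|}.$$
It strictly decreases with $\kappa$. Hence $r_C>r_B$. ∎

## VII. Conclusion

The common-cause resolution of Simpson's paradox does not require a binary cause. Any ordered cause confirms the fine-grained option on average, with the bound (9). For a binary lurking variable, least informative and maximum-entropy causes are automatically ordered. For Gaussian data, the least informative cause confirms the fine-grained option in every dimension.

Two limitations remain. First, the discrete results concern averages, and individual values of an ordered cause can disagree with them. Second, rules (i)–(iii) select a cause, and the true cause may be a different one.

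Proposition 1(b) suggests a next question: which tables with a many-valued $B$ have an ordered Wyner cause? It would also be useful to know how much information, beyond the minimum, a cause must carry in order to restore the aggregated option.

## Appendix

### A. Uniqueness of the least informative cause

We use two classical facts.

1. For each $\lambda>0$, there is a random variable $X$ with a density such that $\mathbb E\exp(-tX)=t^{\lambda t}$ for $t\geq0$. It is a totally skewed 1-stable variable [23, Proposition 1.2.12].
2. Let the $t_j$ be distinct real numbers, and let $f_j$ be polynomials of degree less than $m_j$, not all zero. Then $\sum_jf_j(s)\exp(t_js)$ has at most $\sum_jm_j-1$ real zeros, counted with multiplicity [24, Part V, Problem 75].

Take independent copies $X,X'$. By the first fact,
$$F(t)=\mathbb E\exp[-tX-(1-t)X']=\int\exp(ts)\,\mu({\rm d}s),\qquad 0\le t\le 1.$$
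Here $\mu$ is the law of $X'-X$, reweighted by $\exp(-X')$. It is a nonzero positive measure with a density. The function $Z$ has the same representation with the atomic measure $\mu_0=\sum_ah_a\delta_{s_a}$. Let $m\le4$ be the number of distinct $s_a$.

We claim that (16) is an equality at no more than $m$ points. The argument is the one that bounds the accuracy of Gaussian quadrature.

Equality is impossible at $t=0$ and $t=1$, because $F$ decreases with infinite slope as $t$ moves inward from either end. At an interior point of equality, both $Z=F$ and $Z'=F'$. Suppose there are $m+1$ such points $t_0,\dots,t_m$. Then $\mu$ and $\mu_0$ give the same integral to every function
$$\varphi(s)=\alpha_0\exp(t_0s)+\sum_{j=1}^m(\alpha_j+\beta_js)\exp(t_js).$$

There are $2m+1$ coefficients. So we can choose $\varphi\ne0$ with $\varphi=\varphi'=0$ at each of the $m$ distinct $s_a$. By the second fact, these zeros are exactly double and there are no others. Hence $\varphi$ does not change sign, and
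$$\int\varphi\,{\rm d}\mu\ne0=\int\varphi\,{\rm d}\mu_0.$$
This contradiction proves the claim.

The same numbers $L_{ab}$ serve all minimizers. Thus every minimizer is supported on the same set of at most $m$ values $t_j$, and (14) fixes the corresponding $p(A|c)$. The probabilities $\pi_j$ of these values satisfy
$$\frac{p(a)}{h_a}=\sum_j\frac{\pi_j}{Z(t_j)}\exp(t_js_a).$$
The difference of two solutions would give a sum of at most $m$ exponentials with $m$ distinct zeros. By the second fact, that sum vanishes identically. So the $\pi_j$ are unique. ∎

The argument applies to any finite $A$, and gives at most $|A|$ values whenever $B$ is binary and all $p(a,b)>0$.

### B. Proof of Proposition 1

Here $\lambda=1$, and counts are listed in the order $(10,11,00,01)$. We use the description of causes as measures from section IV-B, which applies to any finite $B$.

Both examples are perturbations of tables with zeros. We first note that if $T^\epsilon\to T$, then every weak limit of optimal causes for $T^\epsilon$ is optimal for $T$. Indeed, we can write $T^\epsilon=(1-\delta)T+\delta T'$, where $T'$ is a probability table depending on $\epsilon$ and $\delta\to0$. Since $G$ is concave and nonnegative, $G(T^\epsilon)\ge(1-\delta)G(T)$. The assertion follows from the continuity of $g$.

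*(a)* Take the counts
$$B=0:\ (19,\,30,\,1,\,\epsilon),\qquad B=1:\ (\epsilon,\,30,\,1,\,19).$$
They satisfy (2) for small $\epsilon>0$.

At $\epsilon=0$, a value of $C$ that allows the cell $10$ must have $t_c=0$. One that allows $01$ must have $t_c=1$. So the only binary cause is $C=B$.

This cause is not optimal. Move the counts $z(0,30,1,0)/31$ from each row into a third value of $C$, which then has $t_c=1/2$. Let $H_0$ be the entropy of $(30,1)/31$. The third value contributes $2z(H_0+\ln2)$ to $100\langle g\rangle$. The contribution of each old value has derivative $-H_0-\ln(50/31)$ at $z=0$. The total derivative is $2\ln(62/50)>0$.

A weak limit of binary causes has at most two values. Hence Wyner's cause is not binary for all sufficiently small $\epsilon>0$.

*(b)* Take the counts
$$B=0:\ (13,\,100,\,5,\,35),\qquad B=1:\ (\epsilon^3,\,50,\,\epsilon,\,\epsilon^3),\qquad B=2:\ (27,\,\epsilon,\,\epsilon,\,\epsilon^3).$$
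For small $\epsilon>0$, all three odds ratios exceed 1, while the aggregated one tends to $750/1400$. So (2) holds.

At $\epsilon=0$, every product table used by a cause is supported in one of three rectangles:
$$A\times\{0\},\qquad \{11\}\times\{0,1\},\qquad \{10\}\times\{0,2\}.$$
Define
$$K(\cdot,0)=(0.1,\,0.5,\,0.05,\,0.35),\qquad K(11,1)=0.5,\qquad K(10,2)=0.9.$$
The restriction of $K$ to each rectangle is a product probability table. Gibbs' inequality gives
$$g(u,v)=H(u\otimes v)\le-\sum_{a,b}u_av_b\ln K(a,b),$$
with equality only for these three tables. The average of the right side is the same for every cause.

The observed counts are the sum of the three tables with weights $100$, $100$ and $30$, and these weights are uniquely determined. This decomposition is therefore the unique optimal cause. Its first table has $q=-0.01$ and the other two have $q=0$, so $\langle q\rangle=-1/230$.

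Since $\langle q\rangle$ is continuous under weak limits, every Wyner cause has $\langle q\rangle<0$ for all sufficiently small $\epsilon>0$. ∎
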